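# Independent Parameters Can Cause and Cure Mode Collapse in Rotational Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotational variational inference (RoVI) approximates a target by a product measure in an optimized orthonormal basis. It was proposed as a remedy for the mode collapse of mean-field variational inference (MFVI). We ask whether its answer for one parameter is affected by other parameters that are *independent* of it under the target. For MFVI there is no such effect. For RoVI the effect can be total. We give one sequence of strongly log-concave nuisance laws that forces the RoVI marginal of every target on $\mathbb R^d$ with quadratically growing potential to become Gaussian. RoVI then collapses on mixtures that it fits exactly in isolation, and that even MFVI fits exactly. If rotations are replaced by arbitrary linear maps, the marginal approaches the solutions of Gaussian variational inference. Independent parameters can also undo collapse. We construct mixtures of $K$ Gaussians for which one noise coordinate, or a second independent copy of the target, lowers the optimal KL divergence from $(1-o(1))\log K$ to $O(\log\log K)$. Finally, we bound the size of these effects for smooth targets, and show that far-apart modes in general position cannot be rescued in this way.

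## 1 Introduction

Let $\pi=e^{-V}$ be a probability density on $\mathbb R^d$. Variational inference replaces $\pi$ by the closest member of a tractable family in Kullback–Leibler (KL) divergence [2]. Mean-field variational inference (MFVI) uses the family of product measures.

Sheng, Wu and González-Sanz [16] prove that MFVI optimizers concentrate on one component of a mixture when the components are sufficiently separated along two coordinates. As a remedy they propose *rotational variational inference*,
$$
\mathsf R(\pi):=\inf_{q\in\mathrm{Rot}}\mathrm{KL}(q\,\|\,\pi),\tag{RoVI}
$$
where $\mathrm{Rot}$ is the set of images of product measures under orthogonal maps. They show that RoVI recovers every mixture of two unit-covariance Gaussians exactly. Chen and Liu [5] iterate rotated mean-field steps, and Challis and Barber [4] had earlier used general affine images of product measures. Other recent work studies mode coverage under annealing [8] and under Rényi divergences [19].

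A multimodal parameter is usually one part of a larger model. The simplest such model is a product $\pi\otimes\kappa$, in which the parameter of interest $X\sim\pi$ is independent of a nuisance parameter $Z\sim\kappa$. Exact inference on $X$ ignores $\kappa$, and so does MFVI. This suggests the following question.

> *Do the modes of $\pi$ that RoVI retains depend on parameters that are independent of $X$?*

There is reason to expect that they do not. By the Darmois–Skitovich theorem, two independent linear forms in independent variables can share only Gaussian summands [12]. Rotating $X$ into $Z$ therefore appears to offer no benefit. We know of no earlier study of the question. The closest statement we know concerns a Gaussian family and the forward KL divergence, where correlating independent blocks does not help [18, Appendix M]. Auxiliary variables [1] and parameter expansion [15] are established tools in variational inference, but they introduce variables that are coupled to the original ones.

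In this work we show that the dependence is strong in both directions. Theorem 2.3 shows that an independent vector of centered random effects reduces RoVI on $\pi$ to the fitting of a Gaussian location. Theorem 3.1 shows that the marginal still becomes Gaussian when all invertible linear maps are allowed. In the opposite direction, Theorem 4.1 gives Gaussian mixtures whose collapse is undone by one noise coordinate, and others for which $\mathsf R(\pi\otimes\pi)$ is exponentially smaller than $\mathsf R(\pi)$. As in [16], the results concern the variational problem itself and not a particular algorithm.

**Organization.** Section 2 shows that independent parameters cause mode collapse, and Section 3 extends this to affine families. Section 4 shows that they can cure mode collapse and gives limits on both effects. Section 5 discusses open questions. Proofs are in the appendices.

### 1.1 Notations

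We write $[n]=\{1,\dots,n\}$ and $\gamma_d=\mathcal N(0,I_d)$, and $\Phi$ is the standard normal distribution function. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ denote the Euclidean, operator and Hilbert–Schmidt norms. Differential entropy is $h$ and the $p$-Wasserstein distance is $W_p$. Both are applied to random vectors through their laws. If $(X,Z)\sim q$, the marginals are $q^X$ and $q^Z$. The set of images of product measures under invertible linear maps is $\mathrm{Aff}$.

The KL divergence is jointly convex and jointly weakly lower semicontinuous. It also satisfies
$$
\mathrm{KL}(q\,\|\,\pi\otimes\kappa)\ge \mathrm{KL}(q^X\|\,\pi)+\mathrm{KL}(q^Z\|\,\kappa),\tag{1}
$$
$$
q(E)\log\frac1{\pi(E)}\le \mathrm{KL}(q\,\|\,\pi)+\log 2\qquad\text{for Borel sets }E.\tag{2}
$$
By (2), measures at bounded divergence from a tight family of targets form a tight family. The set $\mathrm{Rot}$ is weakly closed, because the orthogonal group is compact. Hence RoVI optimizers exist.

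## 2 Mode Collapse Caused by Independent Parameters

We begin with the behavior of MFVI.

**Lemma 2.1.** *If the MFVI value of $\pi\otimes\kappa$ is finite, then the $X$-marginal of every MFVI optimizer is an MFVI optimizer for $\pi$. For RoVI, $\mathsf R(\pi\otimes\kappa)\le\mathsf R(\pi)+\mathsf R(\kappa)$.*

*Proof.* Equality holds in (1) when $q=q^X\otimes q^Z$. Every product measure has this form, so the MFVI problem separates. The second claim follows because a product of two members of $\mathrm{Rot}$ lies in $\mathrm{Rot}$. ∎

Our nuisance parameter is a vector of independent effects with the sample mean removed.

**Definition 2.2.** Fix $\alpha\ge2$ and set $M=\sqrt{2\alpha+3}$. Let $f(x)\propto(1-x^2/M^2)_+^{\alpha}$ be the symmetric Beta density on $[-M,M]$. It has mean $0$, variance $1$ and Fisher information
$$
\mathcal I=1+\frac{3}{(2\alpha+3)(\alpha-1)}.
$$
For $\eta_1,\dots,\eta_n$ i.i.d. with density $f$ and sample mean $\bar\eta$, the *law of centered effects* $\rho_n$ is the law of $(\eta_i-\bar\eta)_{i\in[n]}$. We regard it as a measure on the Euclidean space $\{z\in\mathbb R^n:\sum_i z_i=0\}$.

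The measure $\rho_n$ has identity covariance. Since $(-\log f)''\ge 2\alpha/M^2>1/2$, Prékopa's theorem shows that $\rho_n$ is $\frac12$-strongly log-concave.

In this section and the next, we assume that $V$ is continuous and that, for some $C_0\ge2$,
$$
|x|^2/C_0-C_0\le V(x)\le C_0(1+|x|^2).\tag{Q}
$$
Every finite mixture of nondegenerate Gaussians qualifies. The following is our main result (see Appendix A for the proof).

**Theorem 2.3.** *Let $\pi$ satisfy (Q) and let $s>0$. Let $\kappa_n$ be the image of $\rho_n^{\otimes d}$ under $z\mapsto sz$. Then $\sup_n\mathsf R(\pi\otimes\kappa_n)<\infty$, and the following hold.*

1. *If $q_n\in\mathrm{Rot}$ and $\sup_n\mathrm{KL}(q_n\|\,\pi\otimes\kappa_n)<\infty$, then the means $t_n$ of $q_n^X$ are bounded, and*
$$
W_2\big(q_n^X,\ \mathcal N(t_n,s^2I_d)\big)\longrightarrow0 .
$$
2. *If the $q_n$ are RoVI optimizers, then every limit point of $(t_n)$ minimizes $t\mapsto\mathrm{KL}(\mathcal N(t,s^2I_d)\,\|\,\pi)$.*

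**Remark.** The nuisance law does not depend on $\pi$. It determines both the shape and the variance of the reported marginal, and $\pi$ determines only the location.

The mechanism is as follows. The law $\rho_n$ is built from $n$ independent variables but lives in dimension $n-1$. A rotated product measure can fit it well only if it has one more dimension in which to store the sample mean. RoVI takes this dimension from $X$, which then becomes a normalized sum of many independent variables. The main work in the proof is to show that no other fit has bounded divergence.

For the two-component mixtures of [16], collapse can be switched on and off by appending independent parameters.

**Corollary 2.4.** *Let $\pi=w\mathcal N(-m,I_d)+(1-w)\mathcal N(m,I_d)$ with $m\ne0$ and $w\in(0,1)$, so that $\mathsf R(\pi)=0$. Let $\kappa_n=\rho_n^{\otimes d}$ and $H^\pm=\{x:\pm\langle m,x\rangle>0\}$.*

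1. *RoVI optimizers $q_n$ for $\pi\otimes\kappa_n$ satisfy*
$$
\limsup_{n\to\infty}\ \min\{q_n^X(H^-),\,q_n^X(H^+)\}\le\Phi(3-|m|).
$$
2. *For every $n$, every RoVI optimizer $q$ for $\pi\otimes\kappa_n\otimes\gamma_d$ satisfies $\mathrm{KL}(q^X\|\,\pi)\le\frac d2\log\mathcal I$. This bound tends to $0$ as $\alpha\to\infty$.*
3. *If $m$ lies on a coordinate axis, every MFVI optimizer for $\pi\otimes\kappa_n$ has $X$-marginal exactly $\pi$.*

Parts 1 and 3 show that, already for $d=1$, adding rotations to MFVI can create a mode collapse that MFVI does not have. The collapsed fit is not a poor local optimum. By Theorem 2.3, any sequence in $\mathrm{Rot}$ with the correct $X$-marginal has divergence tending to infinity.

### 2.1 Non-additivity of the RoVI Value

The inequality in Lemma 2.1 has no converse: $\mathsf R(\kappa)$ cannot be bounded in terms of $\mathsf R(\gamma_1\otimes\kappa)$ alone.

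**Proposition 2.5.** *There is $c=c(\alpha)>0$ such that, for all large $n$,*
$$
\mathsf R(\rho_n)\ge cn\qquad\text{and}\qquad \mathsf R(\gamma_1\otimes\rho_n)\le\tfrac12\log\mathcal I .
$$

The proofs use the bounded support of $f$, but the collapse also occurs with smooth nuisance laws.

**Proposition 2.6.** *Let $\pi$ satisfy (Q) and let $\varepsilon>0$. There is a density $\kappa=e^{-W}$ on some $\mathbb R^k$, with $W$ strongly convex and $\nabla W$ Lipschitz, that has the following property. The $X$-marginal of every RoVI optimizer for $\pi\otimes\kappa$ is within $W_1$-distance $\varepsilon$ of a minimizer of $\mathrm{KL}(\cdot\,\|\,\pi)$ over $\{\mathcal N(t,I_d):t\in\mathbb R^d\}$.*

## 3 Extension to Affine Families

One may suspect that orthogonality is responsible for Theorem 2.3. The next theorem shows that removing it frees the covariance of the marginal, but the marginal still becomes Gaussian (see Appendix B for the proof).

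**Theorem 3.1.** *Let $\pi$ and $\kappa_n$ be as in Theorem 2.3. Let $q_n\in\mathrm{Aff}$ minimize $\mathrm{KL}(\cdot\,\|\,\pi\otimes\kappa_n)$ over $\mathrm{Aff}$ up to an error $o(1)$. Let $\mathcal G(\pi)$ be the set of minimizers of $\mathrm{KL}(\cdot\,\|\,\pi)$ over all Gaussian measures. Then*
$$
\inf_{\nu\in\mathcal G(\pi)}W_2(q_n^X,\nu)\longrightarrow0 .
$$

Thus the affine family with unrestricted one-dimensional factors reduces to Gaussian variational inference on $\pi$.

For the mixture in Corollary 2.4, this again means collapse as $m\to\infty$ along a ray. Members of $\mathcal G(\pi)$ have divergence at most $\log2$, since the heavier component is a competitor. After rescaling by $1/|m|$, their weak limits are therefore supported on two points. These limits are also Gaussian, possibly degenerate, so they are point masses.

## 4 Mode Collapse Cured by Independent Parameters

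In Corollary 2.4, noise repairs a collapse that a nuisance parameter had created. We now show that independent parameters can repair the collapse of a Gaussian mixture itself. The results of this section are proved in Appendix C.

**Theorem 4.1.** *For all large $d$ there are equal-weight mixtures of unit-covariance Gaussians, $\pi_1$ on $\mathbb R^d$ and $\pi_2$ on $\mathbb R^{d+1}$, with the following properties. In each case let $K\ge d^d$ be the number of components. Call the balls of radius $d^2$ about the component means the cells; they are disjoint.*

1. *For $i=1,2$, we have $\mathsf R(\pi_i)=(1-o(1))\log K$ as $d\to\infty$. Every RoVI optimizer for $\pi_i$ puts mass $1-o(1)$ on $K^{o(1)}$ cells.*
2. *With $s=d^{24}$,*
$$
\mathsf R\big(\pi_1\otimes\mathcal N(0,s^2)\big)\le24\log\log K,\qquad \mathsf R(\pi_2\otimes\pi_2)\le24\log\log K .
$$
*For every optimizer $q$ of either problem, at least $K/(8\log^{48}K)$ cells are needed to carry half of the mass of $q^X$.*

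In particular, solving two independent copies of a problem jointly can approximate each copy far better than solving it alone. We have not optimized the constants.

### 4.1 Limits of the Effect

For smooth targets, the gain from rotating across independent blocks is controlled by the variance of either block.

**Theorem 4.2.** *Let $\pi=e^{-V}$ on $\mathbb R^d$ and $\kappa=e^{-W}$ on $\mathbb R^k$. Suppose that $V-\frac L2|\cdot|^2$ and $W-\frac L2|\cdot|^2$ are differentiable and concave, where $L>0$. Let $(X,Z)\sim q\in\mathrm{Rot}$ have finite second moments, and set $v=\min\{\operatorname{tr}\operatorname{Cov}X,\operatorname{tr}\operatorname{Cov}Z\}$. Then*
$$
\mathsf R(\pi)+\mathsf R(\kappa)\le\mathrm{KL}(q\,\|\,\pi\otimes\kappa)+d\log\Big(1+\frac{Lv}d\Big)+k\log\Big(1+\frac{Lv}k\Big).
$$

**Remark.** The two error terms sum to at most $2Lv$ in any dimension. Mixtures of unit-covariance Gaussians satisfy the hypothesis with $L=1$. For $\pi_1\otimes\mathcal N(0,s^2)$, the measure $q$ constructed in the proof of Theorem 4.1 has $v\le s^2$. It improves on $\mathsf R(\pi_1)$ by $(1-o(1))d\log d$, while the error terms are $O(d\log d)$. The bound is therefore attained there up to a constant factor.

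The mixtures in Theorem 4.1 are built from sheared grids. For a fixed configuration of far-apart modes, some shear is necessary.

**Theorem 4.3.** *Let $\omega=\sum_{r=1}^Kw_r\delta_{m_r}$ have distinct atoms and positive weights, and let $\pi_\Delta=\sum_rw_r\mathcal N(\Delta m_r,I_d)$. Suppose that every nondegenerate parallelogram with vertices among the $m_r$ is a rectangle. Then, as $\Delta\to\infty$, the three quantities*
$$
\mathsf R(\pi_\Delta),\qquad\inf_\kappa\mathsf R(\pi_\Delta\otimes\kappa),\qquad\inf_{n\ge1}\tfrac1n\mathsf R(\pi_\Delta^{\otimes n})
$$
*all converge to $\mathsf R(\omega)$. The first infimum is over all probability measures $\kappa$ in all dimensions.*

Suppose that $K\ge2$, that no three means are collinear, and that no four form a parallelogram. A rotated product measure supported on the means then has at most two atoms. Hence $\mathsf R(\omega)=-\log(w_{(1)}+w_{(2)})$, where $w_{(1)}$ and $w_{(2)}$ are the two largest weights. In the limit, no independent parameter improves on keeping two modes.

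## 5 Discussion

Whether RoVI retains the modes of a parameter is not determined by the law of that parameter, even when the rest of the model is independent of it. If independent blocks are known, block-diagonal rotations remove this dependence. By Proposition 2.5, the restriction can increase the optimal divergence by an arbitrarily large amount. Two questions remain open.

**Rates.** Theorem 2.3 and Proposition 2.6 are qualitative. It would be useful to know the smallest dimension and condition number of a log-concave nuisance law that forces a given mixture to collapse.

**Algorithms.** The proof of Theorem 2.3 uses constraints that may be violated only on rare events, which a Monte Carlo estimate of the objective can miss. We make no claim about the fits returned by stochastic gradient methods.

## A Proof of Results in Section 2

Rescaling $(X,Z)$ by $1/s$ preserves $\mathrm{Rot}$, $\mathrm{Aff}$, the divergence and the form of (Q). We therefore take $s=1$.

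Set $N=dn$ and split $[N]$ into $d$ blocks of size $n$. Let $B$ be the $N\times d$ matrix whose $\ell$-th column is $n^{-1/2}$ times the indicator of block $\ell$, and let $\Pi=I_N-BB^\top$. If $\eta\sim f^{\otimes N}$, then $\Pi\eta\sim\kappa_n$. We identify $(X,Z)$ isometrically with $\xi=BX+Z\in\mathbb R^N$, so that $X=B^\top\xi$ and $Z=\Pi\xi$.

Constants $C$ do not depend on $n$. The symbol $o(1)$ refers to the operator norm for matrices and to the $L^2$ norm for random vectors.

We use three standard facts. The first is the chain rule,
$$
\mathrm{KL}(q\,\|\,\pi\otimes\kappa_n)=\mathrm{KL}(q^Z\|\,\kappa_n)+\mathbb EV(X)-h(X\mid Z).\tag{3}
$$
The second is the transport inequality for $\frac12$-strongly log-concave measures [3],
$$
W_2^2(\nu,\kappa_n)\le4\,\mathrm{KL}(\nu\,\|\,\kappa_n).\tag{4}
$$
The third is Gelbrich's inequality [10],
$$
|\mathbb E\xi|^2+\|(\operatorname{Cov}\xi)^{1/2}-I_N\|_{\rm HS}^2\le W_2^2(\xi,\eta).\tag{5}
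$$

We also use a Fourier distance to the Gaussian, as in [11]. Set
$$
D=\sup_{t\ne0}|t|^{-3}\,|\hat f(t)-e^{-t^2/2}|.
$$
This is finite because $f$ is standardized and has bounded support, and positive because $f$ is not Gaussian. Telescoping the product gives, for real numbers $c_k$,
$$
\Big|\prod_k\hat f(c_k)-e^{-\sum_kc_k^2/2}\Big|\le D\sum_k|c_k|^3.\tag{6}
$$

The first lemma provides a competitor with bounded divergence.

**Lemma A.1.** *We have*
$$
\mathrm{KL}(f^{\otimes N}\|\,\pi\otimes\kappa_n)\le\mathbb EV(B^\top\eta)-h(\gamma_d)+\tfrac d2\log\mathcal I.
$$
*The right side is bounded in $n$, and it equals $\frac d2\log\mathcal I$ when $\pi=\gamma_d$.*

*Proof.* The variable $u=\eta_1^2/M^2$ has law $\mathrm{Beta}(\frac12,\alpha+1)$. Thus $\mathbb E\eta_1^2=1$ and
$$
\mathbb E\big[(f'/f)(\eta_1)^2\big]=\frac{4\alpha^2}{M^2}\,\mathbb E\frac u{(1-u)^2}=\frac{\alpha(2\alpha+1)}{(2\alpha+3)(\alpha-1)}=\mathcal I .
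$$

Consider one block. Given the centered effects $z$, the variable $\sqrt n\,\bar\eta$ has density proportional to $t\mapsto\prod_if(z_i+t/\sqrt n)$. Its score is $n^{-1/2}\sum_i(f'/f)(\eta_i)$, so its Fisher information has mean $\mathcal I$ over $z$.

Stam's inequality [17] states that a density on $\mathbb R$ with Fisher information $I$ has entropy at least $h(\gamma_1)-\frac12\log I$. Jensen's inequality and the independence of the blocks give
$$
h(B^\top\eta\mid\Pi\eta)\ge h(\gamma_d)-\tfrac d2\log\mathcal I.
$$
The inequality now follows from (3). The remaining claims hold because $\mathbb E|B^\top\eta|^2=d$. ∎

The next lemma is the central step. It shows that any reasonable fit must contain the sample means of the blocks.

**Lemma A.2.** *For each $n$, let $\xi=\mathbb E\xi+UY$. Here $U$ is an invertible $N\times N$ matrix with columns $u_j$, and the $Y_j$ are independent with mean $0$ and variance $1$. Suppose that*

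* *(a) $W_2^2(\xi,\eta)=o(n)$;*
* *(b) $|\xi_i-\xi_{i'}|\le2M$ almost surely whenever $i$ and $i'$ lie in the same block.*

*After permuting the pairs $(u_j,Y_j)$ and changing their signs, there are $\delta=\delta_n\to0$ and $J\subseteq[N]$ with $|J|\ge(1-\delta)N$ such that*
$$
|u_j-e_j|\le\delta\quad\text{and}\quad W_2(Y_j,f)\le\delta\qquad(j\in J).\tag{7}
$$
*Let $J_\ell$ be the part of $J$ in block $\ell$, and let $G$ be the $N\times d$ matrix with columns $|J_\ell|^{-1/2}\mathbf 1_{J_\ell}$. Then*
$$
\|\Pi UG\|\longrightarrow0.\tag{8}
$$

*Proof.* **Step 1: most axes are close to coordinate axes.** Let $\epsilon=W_2(\xi,\eta)$. Write $U=(UU^\top)^{1/2}O$, where $O$ is orthogonal with columns $o_j$. By (5),
$$
\mathbb E|\xi-OY|^2=|\mathbb E\xi|^2+\|U-O\|_{\rm HS}^2\le\epsilon^2 .
$$
Hence $W_2(Y,O^\top\eta)\le2\epsilon$, and therefore $\sum_jW_2^2(Y_j,\langle o_j,\eta\rangle)\le4\epsilon^2$.

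Let $Y'$ have independent coordinates, with $Y_j'$ distributed as $\langle o_j,\eta\rangle$. Coupling coordinate by coordinate gives $W_2(Y,Y')\le2\epsilon$. It follows that $W_2(OY',\eta)\le4\epsilon$.

The variable $(OY')_i$ has the law of $\sum_{j,k}O_{ij}O_{kj}\eta_{jk}$, where the $\eta_{jk}$ are i.i.d. with density $f$. The squares of these coefficients sum to $1$. Their absolute cubes sum to at most $\sum_jO_{ij}^2\|o_j\|_\infty$. By (6),
$$
|\hat f(t)-e^{-t^2/2}|\le|t|\,W_2\big((OY')_i,f\big)+D|t|^3\sum_jO_{ij}^2\|o_j\|_\infty .
$$
Averaging over $i$ yields
$$
|\hat f(t)-e^{-t^2/2}|\le\frac{4\epsilon|t|}{\sqrt N}+D|t|^3\,\frac1N\sum_j\|o_j\|_\infty .
$$
Take the lower limit in $n$, divide by $|t|^3$, and take the supremum over $t$. Since $0<D<\infty$ and $\|o_j\|_\infty\le1$, we obtain $N^{-1}\sum_j\|o_j\|_\infty\to1$.

Choose signs and indices $i(j)$ so that $O_{i(j)j}=\|o_j\|_\infty$. Then
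$$
\begin{aligned}
|o_j-e_{i(j)}|^2&=2(1-\|o_j\|_\infty),\\
|u_j-e_{i(j)}|&\le|u_j-o_j|+|o_j-e_{i(j)}|,\\
W_2(Y_j,f)&\le W_2(Y_j,\langle o_j,\eta\rangle)+|o_j-e_{i(j)}|.
\end{aligned}
$$
So $|o_j-e_{i(j)}|$, $|u_j-e_{i(j)}|$ and $W_2(Y_j,f)$ all tend to zero on average over $j$. By Markov's inequality, all three are at most some $\delta\to0$ on a set $J$ of size at least $(1-\delta)N$.

The $o_j$ are orthonormal, so $j\mapsto i(j)$ is injective on $J$ once $\delta<1/2$. Relabeling so that $i(j)=j$ on $J$ gives (7).

**Step 2: the support constraint is almost saturated.** Call the essential supremum minus the essential infimum of a variable its *range*. The density $f$ charges every neighborhood of $\pm M$. By (7), after enlarging $\delta\to0$, every $Y_j$ with $j\in J$ has range at least $2M/(1+\delta)$.

Ranges add under independent sums, and $\xi_i-\xi_{i'}$ has range at most $4M$ by (b). Hence, for $i,i'$ in the same block,
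$$
\sum_{j\in J}|U_{ij}-U_{i'j}|\le2+2\delta.\tag{9}
$$
Suppose also that $i,i'\in J$ are distinct. By (7), the difference $U_{ij}-U_{i'j}$ is within $2\delta$ of $1$ for $j=i$, and within $2\delta$ of $-1$ for $j=i'$. The other terms of (9) therefore sum to at most $6\delta$.

Fix $\ell$ and set $v=\sum_{j\in J_\ell}u_j$. For $i,i'\in J$ in the same block, the indices $i$ and $i'$ are either both in $J_\ell$ or both outside it. In either case $|v_i-v_{i'}|\le10\delta$. For arbitrary $i,i'$ in the same block, (9) gives $|v_i-v_{i'}|\le3$.

Now $|\Pi v|$ is the distance from $v$ to the vectors that are constant on blocks. In each block, compare $v$ with its value at one index of $J$. This gives
$$
|\Pi v|^2\le100\delta^2N+9\delta N=o(n).
$$
Since $|J_\ell|/n\to1$, this proves (8). ∎

**Lemma A.3.** *Let $\xi\sim q_n\in\mathrm{Aff}$, and suppose that $\sup_n\mathrm{KL}(q_n\|\,\pi\otimes\kappa_n)<\infty$. Then Lemma A.2 applies, $\mathbb E|X|^2\le C$ and $\|U\|\le C$. Moreover, $T:=G^\top Y$ satisfies $W_2(T,\gamma_d)\to0$.*

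*Proof.* By (1), both marginals have bounded divergence. The variational formula for KL and (Q) give
$$
\frac{\mathbb E|X|^2}{2C_0}\le\mathrm{KL}(q_n^X\|\,\pi)+\log\int e^{|x|^2/(2C_0)}\,d\pi\le C.
$$
The vector $Z$ lies in the support of $\kappa_n$, which gives (b). So $\xi$ has a density and finite second moments, and we can write $\xi=\mathbb E\xi+UY$ as in Lemma A.2.

Extend an optimal coupling of $Z$ and $\Pi\eta$ to a coupling of $\xi$ and $\eta$. By (4),
$$
W_2^2(\xi,\eta)\le4\,\mathrm{KL}(q_n^Z\|\,\kappa_n)+2\,\mathbb E|X|^2+2d.\tag{10}
$$
The right side is bounded. This gives (a), and (5) then gives $\|U\|\le C$.

Finally, couple each $Y_j$, $j\in J$, optimally with a variable of density $f$, independently over $j$. The differences are centered and independent. Replacing the $Y_j$ by these variables therefore changes $T$ by at most $\delta\sqrt d$ in $L^2$. The central limit theorem, together with convergence of second moments, gives the last claim. ∎

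**Proof of Theorem 2.3.** Lemma A.1 bounds $\mathsf R(\pi\otimes\kappa_n)$.

For part 1, apply Lemma A.3, which shows in particular that $(t_n)$ is bounded. Since $q_n\in\mathrm{Rot}$, we may take $U$ with orthogonal columns, so that $U^\top U=\operatorname{diag}(|u_j|^2)$. By (7), $U^\top UG=G+o(1)$.

Set $\Gamma=B^\top UG$. By (8), $UG=B\Gamma+o(1)$, and hence $\Gamma^\top\Gamma=I_d+o(1)$. Using $\|U\|\le C$, we obtain
$$
\Gamma^\top(X-t_n)=(B\Gamma)^\top UY=(UG)^\top UY+o(1)=T+o(1).
$$
The matrix $\Gamma$ is asymptotically orthogonal and $T\to\gamma_d$ in $W_2$. Therefore $X-t_n\to\gamma_d$ in $W_2$.

For part 2, note that translating $X$ preserves $\mathrm{Rot}$ and changes only the term $\mathbb EV(X)$ in (3). Optimality gives $\mathbb EV(X)\le\mathbb EV(X-t_n+t)$ for every $t$. Let $t_n\to t_\infty$ along a subsequence. Convergence in $W_2$ and (Q) give $\mathbb EV(t_\infty+g)\le\mathbb EV(t+g)$, where $g\sim\gamma_d$. This is the claim. ∎

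**Proof of Corollary 2.4.** Let $\mathcal N(t,I_d)$ be a minimizer as in Theorem 2.3, and set $\tau=\langle t,m\rangle/|m|$. Its divergence is at most $\log2$, since the heavier component is a competitor. The density $\pi$ is at most the larger of the two component densities. With $g\sim\gamma_1$, this gives
$$
\log2\ge\mathrm{KL}(\mathcal N(t,I_d)\,\|\,\pi)\ge\tfrac12\big(\mathbb E(|\tau+g|-|m|)^2-1\big).
$$
Hence $|m|\le\mathbb E|\tau+g|+2\le|\tau|+3$. The smaller of the two half-space masses is $\Phi(-|\tau|)\le\Phi(3-|m|)$. Part 1 now follows from Theorem 2.3.

For part 2, Lemmas 2.1 and A.1 give
$$
\mathsf R(\pi\otimes\kappa_n\otimes\gamma_d)\le\mathsf R(\pi)+\mathsf R(\gamma_d\otimes\kappa_n)\le\tfrac d2\log\mathcal I,
$$
and (1) applies.

For part 3, $\pi$ is itself a product measure. The MFVI value of $\kappa_n$ is finite in any orthonormal coordinates, as the uniform law on a small cube about $0$ shows. Apply Lemma 2.1. ∎

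**Proof of Proposition 2.5.** The upper bound is Lemma A.1 with $d=1$.

Suppose that $\mathsf R(\rho_n)=o(n)$ along a subsequence. Let $Z$ be distributed as an optimizer, let $X\sim\gamma_1$ be independent of $Z$, and set $\xi=BX+Z$. Then $\xi=\mathbb E\xi+UY$, where $U$ has orthogonal columns and one of them is $B$. Condition (b) of Lemma A.2 holds, and (10) gives (a).

The entries of $B$ equal $n^{-1/2}$, so for large $n$ this column is not indexed by $J$. Hence $UG$ is orthogonal to $B$, and $|\Pi UG|=|UG|\to1$ by (7). This contradicts (8). ∎

**Proof of Proposition 2.6.** By Theorem 2.3, we can fix $n$ so that the conclusion about optimizers holds for $\kappa_n$ with $\varepsilon/2$.

Write $\kappa_n=\exp(-|z|^2/4-\psi)$, where $\psi$ is convex and lower semicontinuous. The Moreau envelopes
$$
\psi_\lambda(z)=\inf_y\Big\{\psi(y)+\frac{|y-z|^2}{2\lambda}\Big\}
$$
are convex, have Lipschitz gradients, and increase to $\psi$ as $\lambda\downarrow0$. Let $\kappa^\lambda=c_\lambda^{-1}\exp(-|z|^2/4-\psi_\lambda)$, where $c_\lambda$ is the normalizing constant. Dominated convergence gives $c_\lambda\to1$ and $\kappa^\lambda\to\kappa_n$ in total variation. Since $\kappa^\lambda\ge\kappa_n/c_\lambda$,
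$$
\mathsf R(\pi\otimes\kappa^\lambda)\le\mathsf R(\pi\otimes\kappa_n)+\log c_\lambda .
$$

Any sequence of optimizers for $\pi\otimes\kappa^\lambda$ with $\lambda\to0$ is therefore tight. By lower semicontinuity, its limit points are optimizers for $\pi\otimes\kappa_n$. The $X$-marginals have bounded second moments, as in Lemma A.3, so their weak convergence implies convergence in $W_1$. Thus $\kappa=\kappa^\lambda$ works for all small $\lambda$. ∎

## B Proof of Results in Section 3

**Proof of Theorem 3.1.** By Lemma A.1, the divergences of the $q_n$ are bounded, so Lemma A.3 applies. It suffices to show that every subsequence has a further subsequence along which $q_n^X$ converges in $W_2$ to a member of $\mathcal G(\pi)$. We pass to subsequences freely.

**Step 1: projections do not concentrate.** By (Q),
$$
\pi\otimes\kappa_n\le C\,\mathcal N\big(0,\tfrac{C_0}2I_d\big)\otimes\kappa_n .
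$$
The probability measure on the right is log-concave with covariance at least $I_N$. The same holds for its orthogonal projections. A log-concave density on $\mathbb R^r$ with covariance at least $I_r$ is bounded by a constant depending only on $r$ [13, Theorem 5.14].

Let $Q$ be any $N\times r$ matrix with orthonormal columns, where $1\le r\le d$. By (2), for every set $E\subseteq\mathbb R^r$ of small volume $|E|$,
$$
\mathbb P\big(Q^\top(\xi-\mathbb E\xi)\in E\big)\le\frac{C}{\log(1/(C|E|))}.\tag{11}
$$
This has two consequences. First, every weak limit of such projections is absolutely continuous. Second, the case $r=1$ and Chebyshev's inequality bound the variance of $\xi$ from below in every direction, so that $\|U^{-1}\|\le C$.

**Step 2: a decomposition of $X$.** By (8), $UG=B(B^\top UG)+o(1)$. Multiplying by $G^\top U^{-1}$ gives
$$
I_d=(G^\top U^{-1}B)(B^\top UG)+o(1).
$$
Both factors are bounded. Thus $\Gamma:=(G^\top U^{-1}B)^{-1}$ exists for large $n$, and $\Gamma$ and $\Gamma^{-1}$ are bounded.

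Substitute $\xi=BX+\Pi\xi$ into $T=G^\top U^{-1}(\xi-\mathbb E\xi)$. This gives
$$
X=\Gamma T+\zeta,\qquad\zeta:=\mathbb EX+\Theta(\xi-\mathbb E\xi),\qquad\Theta:=-\Gamma G^\top U^{-1}\Pi .
$$
The vector $\zeta$ is an affine function of $Z$ and is bounded in $L^2$. Moreover, $\Theta$ is bounded, and $\Theta UG=o(1)$ by (8).

**Step 3: $T$ and $\zeta$ are asymptotically independent.** Fix $x,x'\in\mathbb R^d$, and set $\beta=Gx$ and $\beta'=(\Theta U)^\top x'$. Then
$$
\langle x,T\rangle=\langle\beta,Y\rangle,\qquad\langle x',\zeta-\mathbb E\zeta\rangle=\langle\beta',Y\rangle.
$$
Both vectors are bounded and $\langle\beta,\beta'\rangle\to0$. The vector $\beta$ is supported on $J$, with entries $O(n^{-1/2})$.

Let $J'=\{j\in J:|\beta_j'|\le n^{-1/4}\}$. Then $|J\setminus J'|=O(\sqrt n)$. Hence $\sum_{j\notin J'}\beta_j^2\to0$ and $\sum_{j\in J'}\beta_j\beta_j'\to0$. By the coupling in Lemma A.3 and by (6),
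$$
\mathbb E\exp\Big(\mathrm i\sum_{j\in J'}(\beta_j+\beta_j')Y_j\Big)=\exp\Big(-\frac{|x|^2}2-\frac12\sum_{j\in J'}(\beta_j')^2\Big)+o(1).
$$
Compare this with the same identity at $x=0$, and use the independence of the coordinates outside $J'$. We obtain
$$
\mathbb E\,e^{\mathrm i\langle x,T\rangle+\mathrm i\langle x',\zeta\rangle}=e^{-|x|^2/2}\,\mathbb E\,e^{\mathrm i\langle x',\zeta\rangle}+o(1).
$$
Along a subsequence, $(T,\zeta)$ therefore converges in law to $(g,\zeta_\infty)$, with $g\sim\gamma_d$ independent of $\zeta_\infty$. We may also assume that $\mathbb EX\to t_\infty$ and that $\Gamma\to\Gamma_\infty$, which is invertible.

**Step 4: optimality.** Fix $t\in\mathbb R^d$ and an invertible matrix $\Gamma_*$, and set
$$
X_*=\Gamma_*T+t=\Gamma_*\Gamma^{-1}(X-\zeta)+t.
$$
The pair $(X_*,Z)$ is an invertible affine image of $(X,Z)$, so its law is in $\mathrm{Aff}$. Also $h(X_*\mid Z)=h(X\mid Z)+\log|\det(\Gamma_*\Gamma^{-1})|$. By (3) and near-optimality,
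$$
\mathbb EV(\Gamma T+\zeta)-\log|\det\Gamma|\le\mathbb EV(\Gamma_*T+t)-\log|\det\Gamma_*|+o(1).
$$
We pass to the limit. On the left we use that $V$ is continuous and bounded below, and on the right we use convergence in $W_2$. Subtracting $h(\gamma_d)$ gives
$$
\mathbb EF(\zeta_\infty)\le\mathrm{KL}\big(\mathcal N(t,\Gamma_*\Gamma_*^\top)\,\|\,\pi\big),\qquad F(y):=\mathrm{KL}\big(\mathcal N(y,\Gamma_\infty\Gamma_\infty^\top)\,\|\,\pi\big).
$$
Since $t$ and $\Gamma_*$ are arbitrary, $\mathcal N(\zeta_\infty,\Gamma_\infty\Gamma_\infty^\top)\in\mathcal G(\pi)$ almost surely. In particular, $F(\zeta_\infty)$ is almost surely constant.

**Step 5: $\zeta_\infty$ is deterministic.** Take singular value decompositions of $\Theta$. Pass to a subsequence along which the singular values and the left singular vectors converge. Suppose that $r\ge1$ singular values have nonzero limits. By Step 1, $\zeta_\infty$ then has a density on an $r$-dimensional affine subspace.

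Up to a constant, $F$ is a Gaussian convolution of $V$, so it is real analytic. It is constant on a subset of positive measure of this subspace, hence on the whole subspace. This is impossible, since (Q) gives $F(y)\to\infty$ as $|y|\to\infty$.

Therefore $\Theta\to0$ and $X=\Gamma_\infty T+t_\infty+o(1)$. Thus $q_n^X$ converges in $W_2$ to $\mathcal N(t_\infty,\Gamma_\infty\Gamma_\infty^\top)\in\mathcal G(\pi)$. ∎

## C Proof of Results in Section 4

The following lemma bounds the number of modes that RoVI retains by counting modes near lines.

**Lemma C.1.** *Let $r>\sqrt D$. Let $\Lambda\subset\mathbb R^D$ consist of $K$ points at mutual distances greater than $2r(\sqrt D+1)$, and let $\pi=K^{-1}\sum_{x\in\Lambda}\mathcal N(x,I_D)$. Let $n(u)$ be the largest number of points of $\Lambda$ within distance $r$ of a line with direction $u$. Set*
$$
N_\Lambda=\max_{u_1,\dots,u_D\text{ orthonormal}}\ \prod_jn(u_j),\qquad\delta=\frac{2\log(2K)}{(r-\sqrt D)^2}.
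$$
*Then every RoVI optimizer puts mass at least $1-(D+1)\delta$ on at most $N_\Lambda$ of the closed balls of radius $r$ about points of $\Lambda$. Moreover, any union $E$ of $k$ such balls satisfies*
$$
\pi(E)\le k/K+e^{-(r-\sqrt D)^2/2}.\tag{12}
$$

*Proof.* Gaussian concentration gives $\gamma_D(|x|>r)\le e^{-(r-\sqrt D)^2/2}$. Since the balls are disjoint, (12) follows.

Let $E_0$ be the union of all the balls, and let $X=\sum_jY_ju_j$ be distributed as an optimizer. A single component is a competitor, so $\mathsf R(\pi)\le\log K$. By (2), $\mathbb P(X\notin E_0)\le\delta$.

For $y\in\mathbb R^D$, let $T_j(y)=\{t:tu_j+\sum_{i\ne j}y_iu_i\in E_0\}$. Averaging over an independent copy of $Y$ shows that some $y$ satisfies
$$
\sum_j\mathbb P\big(Y_j\notin T_j(y)\big)\le D\delta.
$$
Each $T_j(y)$ is a union of at most $n(u_j)$ intervals of length at most $2r$. So, with probability at least $1-D\delta$, the point $X$ lies in one of at most $N_\Lambda$ boxes of diameter at most $2r\sqrt D$. Each box meets at most one ball. Intersecting with the event $X\in E_0$ completes the proof. ∎

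**Proof of Theorem 4.1.** Set $r=d^2$, $\Delta=d^{14}$ and $\lambda=d^{12}$.

**Step 1: construction.** We first choose sets $S_1,\dots,S_d\subset[d^9]$, each of size $d$, with the following property. For $i\ne\ell$, every line that is neither horizontal nor vertical meets $S_i\times S_\ell$ in at most two points.

To see that such sets exist, draw their $d^2$ elements independently and uniformly from $[d^9]$. There are at most $d^8/2$ collinearity conditions to avoid. Each is the vanishing of a nonzero quadratic polynomial, and has probability at most $2/d^9$ by the Schwartz–Zippel lemma. A repeated element has probability at most $d^{-5}$. The total is less than $1$. Consequently, three distinct collinear points of $\prod_iS_i$ differ in only one coordinate.

Choose $a_1,\dots,a_d\in\mathbb R^d$ with $\langle a_i,a_\ell\rangle=\delta_{i\ell}-1/(2d)$. The matrix with these columns has singular values in $[2^{-1/2},1]$. Define
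$$
\Lambda_1=\Big\{\Delta\sum_it_ia_i:\ t_i\in S_i\Big\},\qquad P=\frac{\Delta}{\sqrt{2d}}\,[d^{10}],\qquad\Lambda_2=(\Lambda_1\times\lambda P)\cup(\lambda\Lambda_1\times P).
$$
Let $\pi_i$ be the equal-weight mixture with means $\Lambda_i$. The numbers of components are $d^d$ and $2d^{d+10}$. Distinct means are at least $\Delta/\sqrt{2d}$ apart, so Lemma C.1 applies. Combining two pieces in $\Lambda_2$ adapts the direct-sum device used for additivity problems in quantum information [9].

**Step 2: few directions contain many modes.** Suppose that three points of $\Lambda_1$ lie within distance $r$ of a line. Their integer coefficient vectors $t,t',t''$ then lie within $\sqrt2\,r/\Delta$ of a line, and have mutual distances at most $d^{10}$. The triangle they span has area $O(d^{-2})$. A nondegenerate triangle with integer vertices has area at least $1/2$. Hence $t,t',t''$ are collinear, and the three points differ by multiples of a single $a_i$.

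We will use the following observation. If two means lie within distance $r$ of a line, then its direction is, up to sign, within $O(r\sqrt d/\Delta)$ of their normalized difference.

For $\Lambda_1$, any direction $u$ with $n(u)\ge3$ is thus within $O(d^{-2})$ of some $\pm a_i/|a_i|$. Since $|\langle a_i,a_\ell\rangle|\ge1/(2d)$ for all $i$ and $\ell$, an orthonormal basis contains at most one such direction.

For $\Lambda_2$, suppose that $n(u)\ge5$. Then three points near a line with direction $u$ belong to the same piece. If two of them share their first $d$ coordinates, then $u$ is within $O(d^{-2})$ of $\pm e_{d+1}$. Otherwise, we project onto $\mathbb R^d$ and use the argument above. Two of the points then have difference $(xa_i,y)$ with $x\ne0$, and there are two cases.

* In the first piece, $|x|\le\Delta d^9$, and either $y=0$ or $|y|\ge\lambda\Delta/\sqrt{2d}$.
* In the second piece, $|x|\ge\lambda\Delta$ and $|y|\le\Delta d^{10}/\sqrt{2d}$.

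In both cases, $u$ is within $O(d^{-2})$ of $\pm e_{d+1}$ or of some $\pm(a_i/|a_i|,0)$. An orthonormal basis contains at most two such directions.

Both sets have diameter $d^{O(1)}$, so $n(u)\le d^{O(1)}$ for every $u$. Therefore
$$
N_{\Lambda_i}\le d^{O(1)}4^{d+1}=K^{o(1)}.
$$
In Lemma C.1 we have $(D+1)\delta=o(1)$ and $e^{-(r-\sqrt D)^2/2}\le1/K$. Every optimizer thus puts mass $1-o(1)$ on $K^{o(1)}$ cells. By (2) and (12), $\mathsf R(\pi_i)\ge(1-o(1))\log K$. Together with $\mathsf R(\pi_i)\le\log K$, this proves part 1.

**Step 3: one more coordinate removes the shear.** The vectors $\tilde a_i=(a_i,(2d)^{-1/2})$ are orthonormal in $\mathbb R^{d+1}$. Hence the uniform law on
$$
\mathcal B=\Big\{\Delta\sum_it_i\tilde a_i:\ t_i\in S_i\Big\}\subset\Lambda_1\times P
$$
belongs to $\mathrm{Rot}$. So does its convolution $q$ with $\gamma_{d+1}$.

The set $\mathcal B$ projects bijectively onto $\Lambda_1$, and its last coordinates $z$ satisfy $1+z^2\le s^2$. By joint convexity,
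$$
\mathrm{KL}\big(q\,\|\,\pi_1\otimes\mathcal N(0,s^2)\big)\le\max_z\mathrm{KL}\big(\mathcal N(z,1)\,\|\,\mathcal N(0,s^2)\big)\le\log s=24\log d .
$$

Next, $\Lambda_2\times\Lambda_2$ contains $(\Lambda_1\times\lambda P)\times(\lambda\Lambda_1\times P)$. After exchanging two coordinates, this set contains $\mathcal B\times\lambda\mathcal B$, which has $d^{2d}$ points. The uniform law on these points, convolved with the standard Gaussian, belongs to $\mathrm{Rot}$. Its density with respect to $\pi_2\otimes\pi_2$ is at most $K^2/d^{2d}=4d^{20}$. Thus $\mathsf R(\pi_2\otimes\pi_2)\le24\log d$.

In both cases $\log d\le\log\log K$, which gives the stated bounds. Finally, suppose that $k$ cells carry half of the $X$-marginal of a joint optimizer. By (1), (2) and (12),
$$
\tfrac12\log\frac K{2k}\le24\log\log K+\log2 .
$$
This rearranges to $k\ge K/(8\log^{48}K)$. ∎

The next proof rounds the joint rotation to a separate rotation of each block. It also conditions on noisy observations of the factors, a device used in [6, 7].

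**Proof of Theorem 4.2.** We may assume that the divergence of $q$ is finite. The hypothesis gives
$$
V(x+u)\le V(x)+\langle\nabla V(x),u\rangle+\tfrac L2|u|^2.\tag{13}
$$
Integrating $e^{-V(x+u)}$ over $u$ shows that $V(x)\ge|\nabla V(x)|^2/(2L)-C$. Hence $V(X)$ and $|\nabla V(X)|^2$ are integrable. The same holds for $W$.

Write $(X,Z)=\sum_{j=1}^{d+k}Y_j(a_j,b_j)$, where the vectors $(a_j,b_j)$ are orthonormal and the $Y_j$ are independent with variances $\sigma_j^2$. Then
$$
\mathrm{KL}(q\,\|\,\pi\otimes\kappa)=\mathbb EV(X)+\mathbb EW(Z)-\sum_jh(Y_j),\tag{14}
$$
and all terms are finite. Set $p_j=|a_j|^2$. We have $\sum_jp_j=d$ and $\sum_jp_j(1-p_j)\sigma_j^2\le v$.

**Step 1: unbiased rounding.** The vector $(p_j)$ is a convex combination of indicators of $d$-element sets. So there is a random set $S$ of size $d$ with $\mathbb P(j\in S)=p_j$.

Given $S$, the square matrix $(a_j)_{j\in S}$ has singular values in $[0,1]$. In its singular value decomposition, replace each singular value by a random sign with that mean. This produces a random orthonormal basis $(o_j)_{j\in S}$ of $\mathbb R^d$ such that
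$$
\mathbb E[o_j\mid S]=a_j,\qquad\mathbb E\big[|o_j-a_j|^2\mid S\big]=1-p_j .
$$

**Step 2: noisy observations.** Let $\Xi_j=\sqrt{L(1-p_j)}\,Y_j+g_j$, where the $g_j$ are standard Gaussians. The noises, the vector $Y$ and the rounding are all independent. Set $\tau_j=L(1-p_j)\sigma_j^2$. The Gaussian maximum-entropy bound and comparison with the best linear estimator give
$$
h(Y_j)-h(Y_j\mid\Xi_j)\le\tfrac12\log(1+\tau_j),
$$
$$
L(1-p_j)\,\mathbb E\operatorname{Var}(Y_j\mid\Xi_j)\le\frac{\tau_j}{1+\tau_j}\le\log(1+\tau_j).
$$

**Step 3: a competitor for $\pi$.** Define
$$
X'=X+\sum_{j\in S}(o_j-a_j)\big(Y_j-\mathbb E[Y_j\mid\Xi_j]\big).
$$
Then $\mathbb E[X'-X\mid X]=0$ and
$$
\mathbb E|X'-X|^2=\sum_jp_j(1-p_j)\,\mathbb E\operatorname{Var}(Y_j\mid\Xi_j).
$$
By (13), $\mathbb EV(X')\le\mathbb EV(X)+\frac12\sum_jp_j\log(1+\tau_j)$.

Condition on $S$, the basis, the observations and $(Y_j)_{j\notin S}$. Then $X'$ is a constant plus $\sum_{j\in S}Y_jo_j$, and these $Y_j$ remain independent. The conditional law of $X'$ is therefore in $\mathrm{Rot}$. Averaging its divergence from $\pi$ gives
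$$
\begin{aligned}
\mathsf R(\pi)&\le\mathbb EV(X')-\sum_jp_j\,h(Y_j\mid\Xi_j)\\
&\le\mathbb EV(X)-\sum_jp_j\,h(Y_j)+\sum_jp_j\log(1+\tau_j).
\end{aligned}
$$
By Jensen's inequality, the last sum is at most $d\log(1+Lv/d)$.

The same argument applies to $\kappa$, with $1-p_j$ in place of $p_j$. Adding the two bounds and using (14) completes the proof. ∎

For the last theorem, let $\mathcal C$ be the set of finite convolutions of probability measures on $\mathbb R^d$, each supported on an affine line. The number of factors is unrestricted. The next lemma follows Khinchin's method for factorizing distributions (see [14, Chapter IV]).

**Lemma C.2.** *Every finitely supported weak limit of members of $\mathcal C$ belongs to $\mathcal C$.*

*Proof.* We use shift compactness [14, Theorem III.2.2]: if $(\mu_n*\mu_n')$ is tight, then $(\mu_n)$ and $(\mu_n')$ are tight after opposite translations.

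Let $\nu_n\in\mathcal C$ converge to a finitely supported measure $\nu$. We argue by induction on the size of its support. Point masses belong to $\mathcal C$. Otherwise, choose $t$ with $0<|\hat\nu(t)|<1$ and set $\chi(\mu)=-\log|\hat\mu(t)|$. This functional is nonnegative and additive under convolution, and it vanishes on point masses. Moreover, $\chi(\nu_n)\to c:=\chi(\nu)\in(0,\infty)$.

Along a subsequence, one of two cases holds.

* Some factor of $\nu_n$ has $\chi\ge c/3$. Let $\mu_n$ be that factor.
* All factors have $\chi<c/3$. Let $\mu_n$ be a partial convolution with $\chi(\mu_n)\in[c/3,2c/3]$.

Let $\mu_n'$ be the convolution of the remaining factors. Shift compactness gives $\nu=\mu*\mu'$, where $\mu$ and $\mu'$ are finitely supported weak limits of members of $\mathcal C$.

The measure $\mu$ is not a point mass, so $\mu'$ has smaller support than $\nu$. By induction, $\mu'\in\mathcal C$. In the first case, $\mu$ is a limit of measures supported on lines, so it is supported on a line. In the second case, $\mu'$ is not a point mass either, so $\mu\in\mathcal C$ by induction. ∎

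**Proof of Theorem 4.3.** Set $c_\Delta=\inf_{\nu\in\mathcal C}\mathrm{KL}(\nu\,\|\,\pi_\Delta)$. Every $d$-dimensional marginal of a rotated product measure belongs to $\mathcal C$. By (1) and Lemma 2.1, each of the three quantities lies between $c_\Delta$ and $\mathsf R(\pi_\Delta)$.

For the upper bound, dilate any $\nu\in\mathrm{Rot}$ by $\Delta$ and convolve it with $\gamma_d$. The result lies in $\mathrm{Rot}$. By data processing, its divergence from $\pi_\Delta$ is at most $\mathrm{KL}(\nu\,\|\,\omega)$. Hence $\mathsf R(\pi_\Delta)\le\mathsf R(\omega)<\infty$.

For the lower bound, take near-minimizers for $c_\Delta$ along a sequence that attains $\liminf_\Delta c_\Delta$, and rescale by $1/\Delta$. The rescaled targets converge to $\omega$, so the rescaled near-minimizers are tight. A limit point $\nu$ satisfies
$$
\mathrm{KL}(\nu\,\|\,\omega)\le\liminf_{\Delta\to\infty}c_\Delta.
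$$
In particular, $\nu$ is supported on the points $m_r$, and Lemma C.2 gives $\nu\in\mathcal C$.

Merge the factors of $\nu$ that lie on parallel lines. Then $\nu$ is a translate of a convolution of nondegenerate measures on pairwise nonparallel lines. Any two of these factors produce a nondegenerate parallelogram in the support of $\nu$. By hypothesis it is a rectangle, so the lines are pairwise orthogonal. Thus $\nu\in\mathrm{Rot}$, and $\liminf_\Delta c_\Delta\ge\mathsf R(\omega)$. ∎
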